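# Compact formulations with sharp guarantees for choice network revenue management with disjoint logit segments

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong upper bounds for choice network revenue management come from fitting an affine or a piecewise-linear value function to the dynamic program, but both fits lead to NP-hard separation problems. For multinomial logit segments with disjoint consideration sets, Kunnumkal and Talluri gave compact linear programs, the weak affine relaxations, whose values lie between the affine bound and the deterministic bound. In the same model we give a compact linear program that is at least as tight and exceeds the affine bound by a factor of at most $1+\delta(W)/\underline r$. Here $\underline r$ is the smallest capacity and $W$ bounds each segment's total preference weight relative to the no-purchase option. The constant $\delta(W)$ is $W/(1+\sqrt W)^2$ for $W\ge1$ and $W/(2+2W)$ for $W\le1$. A second program, polynomial also in the capacities, is within a factor $1+\delta(W)$ of the piecewise-linear bound. The previously known factors were $1+1/\underline r$ and $2$. Given the Unique Games Conjecture, whose proof appeared in a 2026 preprint, no polynomial-time method improves either constant for time-varying arrivals unless P = NP. We also find the best constant when each period has a single segment, with optimality conditional on the Small Set Expansion Hypothesis.

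## 1 Introduction

In network revenue management (NRM) a firm repeatedly decides which products to offer, and each sale draws on one or more perishable resources. When customers choose among the offered products, the optimal decisions solve a dynamic program that is far too large to compute. Practice therefore relies on upper bounds, which supply both benchmarks and marginal values of capacity.

Three standard bounds, from weakest to strongest, are the choice deterministic linear program ($CDLP$), the affine relaxation ($AF$) and the piecewise-linear relaxation ($PL$). Kunnumkal and Talluri [9] showed that separating the constraints of $AF$ is NP-hard under the multinomial logit (MNL) model. For MNL segments with disjoint consideration sets, they then constructed two compact linear programs (LPs), $wAR$ and $wAR^+$, whose values satisfy
$$V^{AF}\le V^{wAR^+}\le V^{wAR}\le V^{CDLP}.$$
This leaves open how close a tractable bound can come to $AF$ or to $PL$. We answer that question for the same demand model.

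Normalize each no-purchase weight to one, let $W$ bound the total preference weight of each segment, and let $\underline r$ be the smallest initial capacity. The answer is expressed through
$$\delta(W)=\max_{0\le y\le W}\frac{Wy}{(1+y)(W+y)}=\begin{cases}W/(2+2W),&W\le1,\\ W/(1+\sqrt W)^2,&W\ge1.\end{cases}\tag{1}$$

Our results, all for MNL segments with disjoint consideration sets, are as follows.

1. We give a compact LP, the centered affine relaxation ($cAR$), with
$$V^{AF}\le V^{cAR}\le\min\Big\{V^{wAR^+},\ \big(1+\delta(W)/\underline r\big)V^{AF}\Big\}.$$
Its size is of the same order as that of $wAR^+$. With time-varying arrivals, the ratio $V^{wAR^+}/V^{AF}$ can approach $1+1/\underline r$ for every $W$.

2. We give an LP, polynomial also in the capacities, with $V^{PL}\le V^{cPL}\le\min\{V^{cAR},(1+\delta(W))V^{PL}\}$. Its value can be strictly below $V^{AF}$.

3. Given the Unique Games Conjecture and P ≠ NP, we show that the factor in item 1 is optimal among polynomial-time upper bounds for time-varying arrivals. This holds for every rational $W$ and every $\underline r$. The factor in item 2 is likewise optimal at unit capacities. For stationary arrivals, the term $\delta(W)/\underline r$ is optimal to within a factor of 11 for approximating $V^{AF}$.

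4. If only one segment arrives in each period, we lower $\delta(W)$ in item 1 to $\delta_1(W)+\varepsilon$ for any $\varepsilon>0$, where
$$\delta_1(W)=\frac{\sqrt{1+W}-1}{\sqrt{1+W}+1}.$$
When the segment may change between periods, this is optimal under the Small Set Expansion Hypothesis and P ≠ NP.

For scale, the disjoint-segment test problems of [9] have $W=2$, for which $\delta\approx0.343$ and $\delta_1\approx0.268$. The earlier coefficient is $1$.

We discuss related work in §2, set up the model in §3 and recall the existing bounds in §4. The hardness result is in §5, and $cAR$ is developed in §6. In §7 we give the two tighter formulations, and in §8 we extend the hardness result to stationary arrivals.

## 2 Literature review

$CDLP$ is due to Gallego, Iyengar, Phillips, and Dubey [5] and Liu and van Ryzin [13]. Gallego, Ratliff, and Shebalov [6] write it compactly for disjoint MNL segments. Zhang and Adelman [22] introduce $AF$ for choice NRM, and Meissner and Strauss [15] introduce $PL$. With independent demands both have exact compact forms; see Vossen and Zhang [21] and Kunnumkal and Talluri [11]. With choice, $PL$ corresponds to a Lagrangian relaxation with multipliers for every offer set (Kunnumkal and Talluri [12]).

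The work closest to ours is [9], together with the note [10] by the same authors. The note proves $V^{CDLP}\le(1+1/\underline r)V^{AF}$ and $V^{CDLP}\le2V^{PL}$ for every choice model. We know of no better worst-case factors for a polynomial-time bound in our model. The paper [9] also proposes a hierarchy of relaxations without a compact form, and we make no instance-by-instance comparison with it.

El Housni and Hennebelle [3] study a related one-period problem, MNL revenue under marginal availability constraints, and compare it with independent availability. We compare it with nested availability and allow the marginals to grow.

Several of our tools are borrowed. Splitting a sales vector according to the state of a resource is disjunctive programming (Balas [1]). Grids on the no-purchase probability are used by Feldman and Topaloglu [4]. Our main reduction adapts the subcube test of Bansal and Khot [2], with the influence decoding of Khot, Kindler, Mossel, and O'Donnell [8]. The new ingredients are the centering inequalities of §6, their rounding, and the choice instances that match them.

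## 3 Problem formulation

There are periods $t=1,\dots,\tau$, resources $i\in\mathcal I$ with integer capacities $r_i^1\ge1$, and products $j\in\mathcal J$. Product $j$ earns $f_j\ge0$ and consumes one unit of each resource in a nonempty set $\mathcal I_j$. The set $\mathcal J_i$ of products that use resource $i$ is nonempty. We write $\mathcal I_S=\bigcup_{j\in S}\mathcal I_j$ and $\underline r=\min_ir_i^1$.

### 3.1 Demand model

The consideration sets $\mathcal C_l$ of the segments partition $\mathcal J$. Let $\mathcal I_l=\mathcal I_{\mathcal C_l}$ and $\mathcal L_i=\{l:i\in\mathcal I_l\}$. Segment $l$ arrives in period $t$ with probability $\lambda_{l,t}$, where $\sum_l\lambda_{l,t}\le1$. The input lists these probabilities period by period. Arrivals are *stationary* if they do not depend on $t$.

Product $j$ has preference weight $w_j>0$, and $w(\mathcal C_l)=\sum_{j\in\mathcal C_l}w_j\le W$. For an offer set $S$, define the vector $p^l(S)$, indexed by $\{0\}\cup\mathcal C_l$, by
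$$p_0^l(S)=\frac1{1+w(S\cap\mathcal C_l)},\qquad p_j(S)=\mathbb 1_{[j\in S]}\,p_0^l(S).$$
A product determines its segment, so we omit $l$ from product coordinates. With $\omega_{j,t}=\lambda_{l,t}w_j$ for $j\in\mathcal C_l$, product $j$ sells with probability $\omega_{j,t}p_j(S)$. Expected revenue and consumption are
$$R_t(S)=\sum_j\omega_{j,t}f_jp_j(S),\qquad Q_{i,t}(S)=\sum_{j\in\mathcal J_i}\omega_{j,t}p_j(S).$$
Removing other products from $S$ never lowers $p_j(S)$.

Put $\phi(y)=y/(1+y)$ and $\delta=\delta(W)$. By (1),
$$\phi(y)\le\delta\,(1+y/W)\quad\text{for }0\le y\le W,\qquad\delta\le\phi(W).\tag{2}$$
Our formulations use only (2). An irrational $\delta(W)$ can therefore be replaced, in both the programs and their guarantees, by a slightly larger rational number.

For each segment define a cone and a linear *mass*:
$$\mathcal K_l=\{z:0\le z_j\le z_0\ \ \forall j\in\mathcal C_l\},\qquad m(z)=z_0+\sum_{j\in\mathcal C_l}w_jz_j.$$
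Then $p^l(S)\in\mathcal K_l$ and $m(p^l(S))=1$. The following converse is the nested decomposition of [6] and Topaloglu [20].

**Lemma 1.** *For each $z\in\mathcal K_l$ there is a step function $S:[0,m(z)]\to2^{\mathcal C_l}$ with $\int_0^{m(z)}p^l(S(\theta))\,d\theta=z$.*

*Proof.* For $u\in[0,z_0]$, let $\theta(u)=u+\sum_jw_j\min\{u,z_j\}$ and $S(\theta(u))=\{j:z_j>u\}$. Then $p_0^l(S(\theta))\,d\theta=du$, and integration gives each coordinate of $z$. □

### 3.2 Choice dynamic program

Let $\mathcal S(\boldsymbol r)=\{j:r_i\ge1\ \forall i\in\mathcal I_j\}$. With $V_{\tau+1}=0$, the value functions satisfy
$$V_t(\boldsymbol r)=V_{t+1}(\boldsymbol r)+\max_{S\subseteq\mathcal S(\boldsymbol r)}\sum_{j\in S}\omega_{j,t}p_j(S)\big[f_j+V_{t+1}(\boldsymbol r-\mathbb 1_{[\mathcal I_j]})-V_{t+1}(\boldsymbol r)\big].$$
The optimal expected revenue is $V^{DP}=V_1(\boldsymbol r^1)$.

## 4 Approximations and upper bounds

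It is known that $V^{DP}\le V^{PL}\le V^{AF}\le V^{CDLP}$ [15, 22]. We record the formulations needed below.

### 4.1 Affine relaxation

In the reduced form of [21] (see also [9, Proposition 1]), $V^{AF}$ is the minimum of $\sum_t\beta_t+\sum_{i,t}\gamma_{i,t}r_i^1$ over $\beta$ and $\gamma\ge0$ such that
$$\beta_t+\sum_{i\in\mathcal I_S}\gamma_{i,t}\ge\sum_j\omega_{j,t}a_{j,t}p_j(S)\quad\forall S,t,\qquad\text{where }a_{j,t}=f_j-\sum_{i\in\mathcal I_j}\sum_{k>t}\gamma_{i,k}.\tag{3}$$
Taking $S=\emptyset$ gives $\beta_t\ge0$. The dual chooses random offer sets $S_t$ to maximize $\sum_t\mathbb ER_t(S_t)$ subject to
$$\mathbb P(i\in\mathcal I_{S_t})+\sum_{k<t}\mathbb EQ_{i,k}(S_k)\le r_i^1\quad\forall i,t.\tag{4}$$

### 4.2 Piecewise-linear relaxation

Here $V_t(\boldsymbol r)$ is replaced by $\sum_iv_{i,t}(r_i)$, with $v_{i,\tau+1}=0$. Write $\Delta_{i,t}(k)=v_{i,t}(k)-v_{i,t}(k-1)$. Then $V^{PL}$ is the minimum of $\sum_iv_{i,1}(r_i^1)$ subject to
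$$\sum_i\big[v_{i,t}(r_i)-v_{i,t+1}(r_i)\big]\ge\sum_{j\in S}\omega_{j,t}p_j(S)\Big[f_j-\sum_{i\in\mathcal I_j}\Delta_{i,t+1}(r_i)\Big]\tag{5}$$
for all $t$, all $\boldsymbol 0\le\boldsymbol r\le\boldsymbol r^1$ and all $S\subseteq\mathcal S(\boldsymbol r)$.

The dual chooses a random pair $(\boldsymbol r^t,S_t)$ for each period, with $S_t\subseteq\mathcal S(\boldsymbol r^t)$ and with $\boldsymbol r^1$ equal to the initial capacities. It maximizes $\sum_t\mathbb ER_t(S_t)$ subject to
$$\mathbb P(r_i^{t+1}\ge k)=\mathbb P(r_i^t\ge k)-\mathbb E\big[\mathbb 1_{[r_i^t=k]}Q_{i,t}(S_t)\big]\quad\forall i,\ k\ge1,\ t<\tau.\tag{6}$$

### 4.3 Weak affine relaxations

All the compact programs below have variables $z_t^l\in\mathcal K_l$ with $m(z_t^l)=1$, and all maximize
$$F(z)=\sum_{j,t}\omega_{j,t}f_jz_{j,t}.$$
Let $U_{i,t}=\sum_{k<t}\sum_{j\in\mathcal J_i}\omega_{j,k}z_{j,k}$ be the usage of resource $i$ before period $t$.

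The program $wAR$ has further variables with $z_{j,t}\le y_{i,t}^l\le z_{0,t}^l$ for $j\in\mathcal J_i\cap\mathcal C_l$. Reading $0/0$ as $0$, its capacity constraints are
$$U_{i,t}+\sum_{l\in\mathcal L_i}\frac{\lambda_{l,t}}{\sum_{l'\in\mathcal L_i}\lambda_{l',t}}\Big[y_{i,t}^l+\sum_{j\in\mathcal J_i\cap\mathcal C_l}w_jz_{j,t}\Big]\le r_i^1\quad\forall i,t.\tag{7}$$
This is the program $dswAR$ of [9, §8.1] under the substitution $x_0=z_0$, $x_j=w_jz_j$, $\rho_i=z_0-y_i$.

The program $wAR^+$ adds to the bracket in (7) the term
$$\sum_{j\in\mathcal C_l\setminus\mathcal J_i}w_j\big(z_{j,t}+y_{i,t}^l-z_{0,t}^l\big)^+.\tag{8}$$
For one segment this is the dual of the program in [9, §7.1], with the variables of its separation problem multiplied by $z_0$. For several segments it is the segment-by-segment extension indicated in [9, §8].

## 5 Approximability of the affine relaxation

We first establish what no efficient bound can achieve.

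A *unique game* is a bipartite multigraph with a permutation $\pi_e$ of $[n]=\{1,\dots,n\}$ on each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(v))=\ell(u)$. The value of the game is the largest fraction of edges satisfied by one labeling. We use the following statement.

**(UG)** *For every $\eta\in(0,1/2)$ there is an $n$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.*

This was conjectured by Khot [7], and a proof is given in the preprint [17]. We list it as a hypothesis wherever it is used. None of our approximation guarantees depends on it.

**Proposition 1.** *Assume (UG) and P ≠ NP. Fix a rational $W>0$, an integer $r\ge1$ and $\varepsilon>0$. Consider instances with time-varying arrivals, segment weights at most $W$ and all capacities equal to $r$. No polynomial-time algorithm computes, on all such instances, a number $\hat V$ with*
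$$V^{DP}\le\hat V\le\Big(1+\frac{\delta(W)-\varepsilon}{r}\Big)V^{AF}.$$

The proof passes through a one-period problem. A *market* is a one-period instance of §3 together with a probability vector $\mu$ on its resources. Define
$$g(T)=\max\{R_1(S):\mathcal I_S\subseteq T\},\qquad\sigma=\max_{T\subseteq\mathcal I}\{g(T)-\mu(T)\}\ge0.$$
We call $\sigma$ the *surplus* of the market.

**Lemma 2.** *Fix $W$, $r$ and $\varepsilon>0$. Any market can be turned in polynomial time into an NRM instance with all capacities equal to $r$ and*
$$r+\sigma-\varepsilon\le V^{DP}\le V^{AF}\le r+\sigma.$$

*Proof.* For each resource $i$, add a segment with a single product of weight $W$ and price $\mu_i$ that uses only $i$. This segment arrives with probability one throughout its own block of $N$ periods. After all the blocks comes a last period $\tau$, in which the market arrives.

Set $\gamma_{i,\tau}=\mu_i$, $\beta_\tau=\sigma$, and all other variables to zero. Before period $\tau$ the added products have $a_{j,t}=0$. In period $\tau$ we have $R_\tau(S)\le\sigma+\mu(\mathcal I_S)$. So (3) holds and $V^{AF}\le r+\sigma$.

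Let $T$ attain $\sigma$. In block $i$, offer the added product until $\mathbb 1_{[i\in T]}$ units remain, and in the last period earn $g(T)$. The expected revenue is at least
$$r-\mu(T)+g(T)-r\,\mathbb P\big(\mathrm{Bin}(N,\phi(W))<r\big).$$
The last term is at most $\varepsilon$ for a large constant $N$. □

We also need an analytic fact. Let $\nu$ be the product measure on $\{0,1\}^n$ whose coordinates have mean $q\in(0,1)$. For $H:\{0,1\}^n\to[0,1]$, the influence of coordinate $a$ is $\mathrm{Inf}_a(H)=\mathbb E\,\mathrm{Var}_{x_a}H$. For $D\subseteq[n]$, let $H(x;D)$ be the mean of $H$ when the coordinates of $x$ in $D$ are resampled.

**Fact** (Mossel, O'Donnell, and Oleszkiewicz [16, Theorem 4.9]). *For $q,\alpha\in(0,1)$ there are $\kappa,\vartheta\in(0,1)$, independent of $n$, with the following property. Let $x\sim\nu$, and let $D$ contain each coordinate independently with probability $\alpha$. If $\mathbb EH\ge\alpha$ and all influences of $H$ are at most $\vartheta$, then $\mathbb P(H(x;D)<\kappa)\le\alpha$.*

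The theorem in [16] is stated for a fixed mean. Applying it to $\alpha H/\mathbb EH$ gives this form.

**Lemma 3.** *Assume (UG). For rational $W>0$ and $0<\varepsilon<\delta/2$, it is NP-hard to distinguish markets with $\sigma\ge\delta-\varepsilon$ from markets with $\sigma\le\varepsilon$. This holds even if $g(T)\ge\mu(T)$ for all $T$.*

*Proof.* Choose a rational $y\in(0,W]$ that attains the maximum in (1) to within $\varepsilon/2$. Put $\rho=y/W$ and $q=\rho/(1+\rho)$, so that $(1-q)\phi(y)\ge\delta-\varepsilon/2$. Choose a rational $\alpha\in(0,1)$ with $8\alpha W\le\varepsilon$, and take $\kappa,\vartheta$ from the Fact. Finally choose an integer $k$ and then $\eta>0$ such that
$$(1-\kappa)^k\le\alpha,\qquad(k+1)\eta\le\alpha,\qquad\eta\le\frac{\alpha^2\vartheta^2}{4k}.$$

(i) *Construction.* Given a unique game, the resources are the pairs $(v,x)$, where $v$ is a non-isolated right vertex and $x\in\{0,1\}^n$. Write $(x\circ\pi)_a=x_{\pi(a)}$. We draw a resource $i$ and a set of resources $B$ as follows.

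1. Let $u$ be the left end of a uniform edge. Draw independent uniform edges $e_h=(u,v_h)$ at $u$, for $h=0,\dots,k$.
2. Draw $x\sim\nu$. Independently for each $a$, set $x'_a=0$ if $x_a=1$, and draw $x'_a$ with mean $\rho$ if $x_a=0$. Since $(1-q)\rho=q$, we have $x'\sim\nu$.
3. Draw $D$ as in the Fact. Independently for $h=1,\dots,k$, obtain $x^h$ from $x'$ by resampling the coordinates in $D$ and then resampling each coordinate with probability $\alpha/k$.
4. Set $i=(v_0,x\circ\pi_{e_0})$ and $B=\{(v_h,x^h\circ\pi_{e_h}):1\le h\le k\}$.

Let $\mu$ be the law of $i$. Each resource $i$ has its own segment, which arrives with probability $\mu_i$ and considers the following products:

- a *premium* product that uses only $i$, with weight $\alpha W$ and price $1+1/(\alpha W)$;
- for each $B$ with $\mathbb P(B\mid i)>0$, a product that uses $B$, with weight $(1-\alpha)W\,\mathbb P(B\mid i)$ and price $1$.

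Each segment has total weight $W$. The market has polynomial size because $k$ and $n$ are constants.

An offer containing the premium product earns exactly $1$ from a customer of segment $i$, and every other offer earns less. If the premium product is unavailable, it is best to offer all available products. Writing $\xi_i=\mathbb P(B\subseteq T\mid i)$, we obtain
$$g(T)-\mu(T)=\mathbb E\big[\mathbb 1_{[i\notin T]}\,\phi\big((1-\alpha)W\xi_i\big)\big]\ge0.\tag{9}$$

(ii) *Games of value at least $1-\eta$.* Let $\ell$ be an optimal labeling and $T=\{(v,x):x_{\ell(v)}=1\}$, so that $\mu(T)=q$. Let $G$ be the event that $e_0,\dots,e_k$ are all satisfied and that coordinate $\ell(u)$ is never resampled in step 3. Then $\mathbb P(G^c)\le(k+1)\eta+2\alpha\le3\alpha$.

Put $a=\pi_{e_0}(\ell(v_0))$. Conditional on any $i\notin T$, we have $x_a=0$, so $x'_a=1$ with probability $\rho$. If $x'_a=1$ and $G$ occurs, then $B\subseteq T$. Hence $\xi_i\ge\rho-\mathbb P(G^c\mid i)$ for $i\notin T$. Since $\phi$ is increasing and 1-Lipschitz, (9) gives
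$$\sigma\ge(1-q)\phi(y)-\alpha W-W\,\mathbb P(G^c)\ge\delta-\varepsilon.$$

(iii) *Games of value at most $\eta$.* Fix any $T$. For a right vertex $v$, let $H_v(x)$ be the probability that $(v,\tilde x)\notin T$, where $\tilde x$ resamples each coordinate of $x$ with probability $\alpha/k$. This resampling multiplies Fourier coefficients of degree $d$ by $(1-\alpha/k)^d$, so
$$\sum_a\mathrm{Inf}_a(H_v)\le\max_d\,d(1-\alpha/k)^{2d}\le k/\alpha.$$
For a left vertex $u$, let $H_u(x)$ be the average of $H_v(x\circ\pi_e)$ over the edges $e=(u,v)$. Call $u$ *influential* if $\mathrm{Inf}_{a_u}(H_u)>\vartheta$ for some $a_u$. Let $b$ be the probability that the vertex in step 1 is influential.

Influences are convex in the function and are at most one. So at an influential $u$, at least a fraction $\vartheta/2$ of the edges have $\mathrm{Inf}_{\pi_e^{-1}(a_u)}(H_v)\ge\vartheta/2$. Each $H_v$ has at most $2k/(\alpha\vartheta)$ coordinates with influence that large. Label $v$ by a uniform one of them, if there is any, and label each influential $u$ by $a_u$. In expectation this satisfies at least a fraction $b\alpha\vartheta^2/(4k)$ of the edges. By the choice of $\eta$, $b\le\alpha$.

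Now let $u$ be non-influential. If $\mathbb EH_u<\alpha$, then $\mathbb P(i\notin T\mid u)=\mathbb EH_u<\alpha$. Otherwise we apply the Fact. Given $(u,x',D)$, the $k$ members of $B$ are independent, so
$$\mathbb P(B\subseteq T\mid u)=\mathbb E\big(1-H_u(x';D)\big)^k\le\alpha+(1-\kappa)^k\le2\alpha.$$
Altogether $\mathbb P(i\notin T,\ B\subseteq T)\le3\alpha$. By (9) and $\phi(y)\le y$, we get $\sigma\le3\alpha W\le\varepsilon$. □

*Proof of Proposition 1.* We may assume $\varepsilon<\delta$. Apply Lemmas 3 and 2 with accuracy $\varepsilon'=\varepsilon/5$. If the surplus is large, then $\hat V\ge r+\delta-2\varepsilon'$. If it is small, then
$$\hat V\le\Big(1+\frac{\delta-\varepsilon}r\Big)(r+\varepsilon')\le r+\delta-3\varepsilon'.$$
So $\hat V$ distinguishes the two cases. □

## 6 Centered affine relaxation

We now construct a compact LP that meets the limit in Proposition 1.

### 6.1 Preliminaries

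Fix a segment and omit its index. The main observation is that all the vectors $p(S)$ are close to a single *center* $\bar p$, given by
$$\bar p_0=1-\delta,\qquad\bar p_j=\delta/W\quad(j\in\mathcal C).$$
Note that $m(\bar p)\le1$. For $z\in\mathcal K$ and a vector $s$ of the same dimension, define
$$\mathcal Z(z,s)=\{z'\in\mathcal K:\ z-z'\in\mathcal K,\ \ z'\le s+m(z')\,\bar p\}.$$
These conditions are linear in $(z',z,s)$. We call the last one the *centering inequalities*. We consider pairs $(z,s)$ with
$$z\in\mathcal K,\qquad m(z)=1,\qquad s\ge0,\qquad m(s)\le\delta.\tag{10}$$

**Lemma 4.** *Let $S$ be a random offer set, $z=\mathbb Ep(S)$ and $s=\mathbb E(p(S)-\bar p)^+$, with the positive part taken by coordinate. Then (10) holds. For every event $A$, the vector $\mathbb E[\mathbb 1_Ap(S)]$ lies in $\mathcal Z(z,s)$ and has mass $\mathbb P(A)$.*

*Proof.* With $y=w(S\cap\mathcal C)$,
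$$m\big((p(S)-\bar p)^+\big)=\big(\delta-\phi(y)\big)^++\big(\phi(y)-\delta y/W\big)^+.$$
Each term is at most $\delta$, the second by (2). If both are positive, their sum is $\delta-\delta y/W\le\delta$. Thus $m(s)\le\delta$.

The centering inequalities follow by taking expectations in $\mathbb 1_Ap(S)\le(p(S)-\bar p)^++\mathbb 1_A\bar p$. The other claims follow from $p(S)\in\mathcal K$ and $m(p(S))=1$. □

The next lemma is an approximate converse. Members of $\mathcal Z(z,s)$ can be realized simultaneously on nested events, if each event is allowed an extra probability $\delta$.

**Lemma 5.** *Let $(z,s)$ satisfy (10), and let $z^1,\dots,z^n\in\mathcal Z(z,s)$. There is a step function $S:[0,1]\to2^{\mathcal C}$ such that*
$$\int_0^{\min\{1,\,m(z^k)+\delta\}}p(S(\theta))\,d\theta\ge z^k\qquad\text{for }k=1,\dots,n.$$

*Proof.* For $q\in[0,1]$ define
$$Z_0(q)=\min\Big\{s_0+(1-\delta)q,\ z_0-\frac{1-q}{1+W}\Big\},$$
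$$A_j(q)=\min\Big\{z_j,\ s_j+\frac{\delta q}W\Big\},\qquad Z_j(q)=\min\{Z_0(q),A_j(q)\}.$$
We use the fact that $m(x)\le(1+W)x_0$ for $x\in\mathcal K$. The curve $Z$ has three properties.

(i) *If $z'\in\mathcal Z(z,s)$ has mass $q$, then $z'\le Z(q)$.* We have $1-q=m(z-z')\le(1+W)(z_0-z'_0)$. Together with the centering inequality for coordinate $0$, this gives $z'_0\le Z_0(q)$. Also $z'_j\le z'_0$ and $z'_j\le A_j(q)$.

(ii) *$m(Z(q))\le\min\{1,q+\delta\}$.* This holds because $Z(q)\le z$ and $Z(q)\le s+q\bar p$.

(iii) *$Z(q)\in\mathcal K$, and $Z(q')-Z(q)\in\mathcal K$ for $q\le q'$.* Since $z_0\ge1/(1+W)$, we have $Z_0\ge0$. By (2), $1-\delta\ge1/(1+W)\ge\delta/W$. So every slope of $Z_0$ is at least $1/(1+W)$, and every slope of $A_j$ lies in $[0,1/(1+W)]$. Hence $Z_j$ and $Z_0-Z_j=(Z_0-A_j)^+$ are both nonnegative and nondecreasing.

Order the vectors so that the masses $q_k=m(z^k)\in[0,1]$ are nondecreasing. By (iii), Lemma 1 applies to each of
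$$Z(q_1),\quad Z(q_2)-Z(q_1),\quad\dots,\quad Z(q_n)-Z(q_{n-1}).$$
Concatenate the resulting step functions in this order. By (ii) they fit in $[0,1]$, and we offer $\emptyset$ on the remainder. The integral of $p(S(\theta))$ over $[0,m(Z(q_k))]$ is $Z(q_k)$. Properties (i) and (ii) complete the proof. □

### 6.2 A tractable approximation

Let $q_{i,t}$ represent the probability that resource $i$ is open in period $t$. Let $z_t^{l,i}$ represent the part of $z_t^l$ generated while it is open. The centered affine relaxation is
$$\begin{aligned}V^{cAR}=\max\quad&F(z)\\(cAR)\ \text{ s.t.}\quad&q_{i,t}+U_{i,t}\le r_i^1&&\forall i,t\\&(z_t^l,s_t^l)\text{ satisfies (10)}&&\forall l,t\\&z_t^{l,i}\in\mathcal Z(z_t^l,s_t^l),\quad m(z_t^{l,i})=q_{i,t}&&\forall l,\ i\in\mathcal I_l,\ t\\&z_{j,t}^{l,i}=z_{j,t}&&\forall l,\ i\in\mathcal I_l,\ j\in\mathcal J_i\cap\mathcal C_l,\ t.\end{aligned}$$
This LP has $O(\tau\sum_l|\mathcal I_l||\mathcal C_l|)$ variables and constraints. The following is our main result.

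**Proposition 2.** *For MNL segments with disjoint consideration sets and total weights at most $W$,*
$$V^{AF}\le V^{cAR}\le V^{wAR^+}\le V^{wAR},\qquad V^{cAR}\le\Big(1+\frac{\delta(W)}{\underline r}\Big)V^{AF}.$$

*Proof.* (i) $V^{AF}\le V^{cAR}$. Take random offer sets satisfying (4). In each segment apply Lemma 4 with the events $\{i\in\mathcal I_{S_t}\}$, and let $q_{i,t}$ be their probabilities. For $j\in\mathcal J_i$, the coordinate $p_j(S_t)$ vanishes outside this event. We obtain a feasible solution of $cAR$ with the same revenue.

(ii) $V^{cAR}\le V^{wAR^+}\le V^{wAR}$. Given a solution of $cAR$, put $y_{i,t}^l=z_{0,t}^{l,i}$. Both $z_t^{l,i}$ and $z_t^l-z_t^{l,i}$ lie in $\mathcal K_l$. It follows that $z_{j,t}\le y_{i,t}^l\le z_{0,t}^l$ for $j\in\mathcal J_i\cap\mathcal C_l$, and that
$$z_{j,t}^{l,i}\ge(z_{j,t}+y_{i,t}^l-z_{0,t}^l)^+\qquad\text{for all }j\in\mathcal C_l.$$
The bracket in (7), even with (8) added, is therefore at most $m(z_t^{l,i})=q_{i,t}$. So the solution is feasible for $wAR^+$. The second inequality holds because (8) is nonnegative.

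(iii) *The guarantee.* Let $(\beta,\gamma)$ be optimal for $AF$, and take any feasible solution of $cAR$. Adding the capacity slacks with multipliers $\gamma$ gives
$$F(z)\le\sum_{i,t}\gamma_{i,t}r_i^1+\sum_t\Big[\sum_j\omega_{j,t}a_{j,t}z_{j,t}-\sum_i\gamma_{i,t}q_{i,t}\Big].\tag{11}$$
Fix $t$. For each segment, Lemma 5 applied to the vectors $z_t^{l,i}$ gives a step function $S^l$. Using the same $\theta$ for all segments, define
$$\hat S(\theta)=\Big\{j\in\bigcup_lS^l(\theta):\ a_{j,t}>0\text{ and }\theta\le q_{i,t}+\delta\text{ for all }i\in\mathcal I_j\Big\}.$$
Resource $i$ belongs to $\mathcal I_{\hat S(\theta)}$ on a set of measure at most $q_{i,t}+\delta$.

Suppose $j\in\mathcal C_l$ has $a_{j,t}>0$, and let $i\in\mathcal I_j$ minimize $q_{i,t}$. Removing other products does not lower $p_j$, so
$$\int_0^1p_j(\hat S(\theta))\,d\theta\ge\int_0^{\min\{1,q_{i,t}+\delta\}}p_j(S^l(\theta))\,d\theta\ge z_{j,t}^{l,i}=z_{j,t}.$$
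Integrating (3) along $\hat S(\theta)$ now yields
$$\sum_j\omega_{j,t}a_{j,t}z_{j,t}\le\beta_t+\sum_i\gamma_{i,t}(q_{i,t}+\delta).$$
By (11), $F(z)\le V^{AF}+\delta\sum_{i,t}\gamma_{i,t}$. Since $\beta\ge0$, we have $\sum_{i,t}\gamma_{i,t}\le V^{AF}/\underline r$. □

### 6.3 $cAR$ vs. $wAR^+$

The earlier formulations do not satisfy this guarantee.

**Proposition 3.** *Fix $W>0$ and $r\ge1$, and consider instances with time-varying arrivals and all capacities equal to $r$. The supremum of $V^{wAR^+}/V^{AF}$ is at least $1+1/r$. If only one segment arrives in each period, it is at least $1+\frac{W}{(W+2)r}$, which still exceeds $1+\delta(W)/r$.*

*Proof.* We use the instances of Lemma 2. Given $q\in(0,1)$ and a large $N$, offer each added product with frequency $(r-q)/(N\phi(W))\le q$ throughout its block, taking $y$ equal to its $z$-coordinate. This is feasible for $wAR^+$, earns $r-q$, and leaves $q$ units of each resource for the last period.

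For the first claim, take a market with one resource and two segments, each having one product of weight $W$. The first arrives with probability $q$ and pays $1/(q\phi(W))$. The second arrives with probability $1-q$ and pays nothing. Then $\sigma=0$, so $V^{AF}\le r$. In (7), serving only the first segment requires $q$ units, and it earns $1$. Hence $V^{wAR^+}\ge r+1-q$, and we let $q\to0$.

For the second claim, take $d^2$ resources with uniform $\mu$, and one segment that arrives with probability one. It has a product for each set of $d$ resources. The products have equal weights summing to $W$, and each has price $1/\phi(W)$. Then $g(T)\le\min\{1,(1+W)\mu(T)^d\}$, so $\sigma\to0$ as $d\to\infty$.

In the last period set $z_0=2/(2+W)$ and $z_j=y_i=1/(2+W)$. The term (8) vanishes, the bracket in (7) equals $q=(1+W/d)/(2+W)$, and the revenue is $(1+W)/(2+W)$. Thus $V^{wAR^+}\ge r+(W-W/d)/(2+W)$. Finally, $W/(W+2)>\delta(W)$ by (1). □

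## 7 Tighter, tractable relaxations

### 7.1 Centered piecewise-linear relaxation ($cPL$)

Lemma 5 allows any number of events, so we can track every inventory level. For $1\le k\le r_i^1$, let $q_{i,k,t}$ represent $\mathbb P(r_i^t\ge k)$, and let $z_t^{l,i,k}$ represent the corresponding part of $z_t^l$. Set $z_t^{l,i,r_i^1+1}=0$. With indices ranging as in $cAR$,
$$\begin{aligned}V^{cPL}=\max\quad&F(z)\\(cPL)\ \text{ s.t.}\quad&q_{i,k,1}=1,\qquad q_{i,k,t+1}=q_{i,k,t}-\sum_{j\in\mathcal J_i}\omega_{j,t}\big(z_{j,t}^{i,k}-z_{j,t}^{i,k+1}\big)\\&(z_t^l,s_t^l)\text{ satisfies (10)}\\&z_t^{l,i,k}\in\mathcal Z(z_t^l,s_t^l),\qquad m(z_t^{l,i,k})=q_{i,k,t},\qquad z_t^{l,i,k}-z_t^{l,i,k+1}\in\mathcal K_l\\&z_{j,t}^{i,1}=z_{j,t}\qquad(j\in\mathcal J_i).\end{aligned}$$
This LP has $O(\tau\sum_l|\mathcal C_l|\sum_{i\in\mathcal I_l}r_i^1)$ variables and constraints.

We need a structural lemma. It combines the offer-set multipliers of [12] with the single-resource monotonicity argument of Talluri and van Ryzin [19].

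**Lemma 6.** *$PL$ has an optimal solution in which $\Delta_{i,t}(k)$ is nonincreasing in both $k$ and $t$.*

*Proof.* Let $v$ be optimal. Call $(k,S)$ admissible for $i$ if $k\ge1$ or $i\notin\mathcal I_S$. Let $\psi_{i,t}(S)$ be the minimum over admissible $k$ of
$$v_{i,t}(k)-v_{i,t+1}(k)+Q_{i,t}(S)\Delta_{i,t+1}(k),$$
where the last term is zero for $k=0$. Constraints (5) say exactly that $\sum_i\psi_{i,t}(S)\ge R_t(S)$.

Define $\tilde v_{i,\tau+1}=0$ and
$$\tilde v_{i,t}(k)=\tilde v_{i,t+1}(k)+\max_{S:\,(k,S)\text{ admissible}}\big\{\psi_{i,t}(S)-Q_{i,t}(S)\tilde\Delta_{i,t+1}(k)\big\}.$$
The minima associated with $\tilde v$ are at least $\psi$, so $\tilde v$ is feasible. Since $0\le Q_{i,t}\le1$, the recursion is monotone in $\tilde v_{i,t+1}$, and backward induction gives $\tilde v\le v$. Hence $\tilde v$ is optimal.

Fix $i$ and $t$, and let $h(d)=\max_S\{\psi_{i,t}(S)-Q_{i,t}(S)d\}$. The function $h$ is nonincreasing and $d+h(d)$ is nondecreasing. Also $h\ge h_0$, where $h_0=\max\{\psi_{i,t}(S):i\notin\mathcal I_S\}$. With $d_k=\tilde\Delta_{i,t+1}(k)$,
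$$\tilde\Delta_{i,t}(1)=d_1+h(d_1)-h_0,\qquad\tilde\Delta_{i,t}(k+1)=d_{k+1}+h(d_{k+1})-h(d_k).$$
If $d_k$ is nonincreasing in $k$, these identities give $\tilde\Delta_{i,t}(k)\ge d_k$ for all $k$, and $d_k\ge\tilde\Delta_{i,t}(k+1)$ for $k<r_i^1$. Backward induction proves both claims. □

**Proposition 4.** *Under the assumptions of Proposition 2,*
$$V^{PL}\le V^{cPL}\le\min\big\{V^{cAR},\ (1+\delta(W))V^{PL}\big\}.$$

*Proof.* (i) *The comparisons.* Take a solution of the dual of $PL$ and apply Lemma 4 to the events $\{r_i^t\ge k\}$. By (6), this gives a solution of $cPL$ with the same revenue.

In any solution of $cPL$, summing the flow equations gives $\sum_kq_{i,k,t}=r_i^1-U_{i,t}$. The variables with $k=1$ therefore form a solution of $cAR$.

(ii) *Reduction to one period.* Take $v$ from Lemma 6 and put
$$\gamma_{i,k,t}=\Delta_{i,t}(k)-\Delta_{i,t+1}(k)\ge0,\qquad\beta_t=\sum_i\big[v_{i,t}(0)-v_{i,t+1}(0)\big],\qquad\Gamma=\sum_{i,k,t}\gamma_{i,k,t}.$$
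The left side of (5) equals $\beta_t+\sum_i\sum_{k\le r_i}\gamma_{i,k,t}$. Taking $\boldsymbol r=\boldsymbol 0$ shows $\beta_t\ge0$. Also $V^{PL}=\sum_t\beta_t+\Gamma$.

For a feasible solution of $cPL$, define
$$M_{j,t}=f_jz_{j,t}-\sum_{i\in\mathcal I_j}\sum_k\Delta_{i,t+1}(k)\big(z_{j,t}^{i,k}-z_{j,t}^{i,k+1}\big).$$
The quantity $\sum_{i,k}\Delta_{i,t}(k)q_{i,k,t}$ equals $\Gamma$ at $t=1$ and zero at $t=\tau+1$. Telescoping it with the flow equations gives
$$F(z)=\Gamma+\sum_t\Big[\sum_j\omega_{j,t}M_{j,t}-\sum_{i,k}\gamma_{i,k,t}q_{i,k,t}\Big].$$
It suffices to prove, for each $t$, that
$$\sum_j\omega_{j,t}M_{j,t}\le\beta_t+\sum_{i,k}\gamma_{i,k,t}(q_{i,k,t}+\delta),\tag{12}$$
since then $F(z)\le V^{PL}+\delta\Gamma\le(1+\delta)V^{PL}$.

(iii) *Proof of (12).* Apply Lemma 5 in each segment to all the vectors $z_t^{l,i,k}$, and let $S(\theta)$ be the union of the resulting sets. The numbers $q_{i,k,t}$ are nonincreasing in $k$. Define a state by
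$$r_i(\theta)=|\{k:\theta\le q_{i,k,t}+\delta\}|.$$
For $j\in\mathcal S(\boldsymbol r(\theta))$, let $a_j(\theta)$ be the positive part of $f_j-\sum_{i\in\mathcal I_j}\Delta_{i,t+1}(r_i(\theta))$. For other $j$, let $a_j(\theta)=0$.

Apply (5) to the state $\boldsymbol r(\theta)$ and the set $\{j\in S(\theta):a_j(\theta)>0\}$, and integrate. Since removing products does not lower the remaining $p_j$, the right side of (12) is at least
$$\sum_j\omega_{j,t}\int_0^1a_j(\theta)p_j(S(\theta))\,d\theta.$$

Fix $j$. For $0\le u<z_{j,t}$ and $i\in\mathcal I_j$, put
$$k_i(u)=\max\{k:z_{j,t}^{i,k}>u\}\ge1,\qquad b(u)=f_j-\sum_{i\in\mathcal I_j}\Delta_{i,t+1}(k_i(u)).$$
Then $M_{j,t}=\int_0^{z_{j,t}}b(u)\,du$.

Let $u(\theta)=\int_0^\theta p_j(S(\theta'))\,d\theta'$. By Lemma 5, $u(1)\ge z_{j,t}$, and $u(\theta)<z_{j,t}^{i,k}$ implies $\theta<q_{i,k,t}+\delta$. So whenever $u(\theta)<z_{j,t}$, we have $r_i(\theta)\ge k_i(u(\theta))\ge1$ for all $i\in\mathcal I_j$. By Lemma 6, this gives $a_j(\theta)\ge b(u(\theta))$. Since $a_j\ge0$ everywhere, a change of variables yields
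$$\int_0^1a_j(\theta)p_j(S(\theta))\,d\theta\ge\int_0^{z_{j,t}}b(u)\,du=M_{j,t}.$$
This proves (12). □

Because $V^{PL}\le V^{AF}$, Proposition 1 with $r=1$ shows, under its hypotheses, that no polynomial-time bound improves the factor $1+\delta(W)$.

**Remark.** $cPL$ can be strictly tighter than $AF$. Take three periods, one resource of capacity two, and one product with $f=w=\lambda=1$. Always offering the product satisfies (4), so $V^{AF}=3/2$. In $cPL$, sales at any inventory level are at most half the mass of that level. Let $a\le1/2$ be the sales in period 1, and let $b\le a/2$ be the sales at inventory one in period 2. Total sales are at most $a+[(1-a)/2+b]+(1-b)/2\le11/8$.

### 7.2 One segment per period

Suppose that in each period only one segment has a positive arrival probability. This includes the single-segment model of [9, §6]. We can then also split the sales vector according to the total offered weight.

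Fix a rational $\varepsilon>0$ and let $d_b=(1+\varepsilon)^b$. For $1\le b\le\lceil\log(1+W)/\log(1+\varepsilon)\rceil$, define
$$\mathcal K_{l,b}=\{z\in\mathcal K_l:d_{b-1}z_0\le m(z)\le d_bz_0\}.$$
The *grid affine relaxation* $gAR$ adds the following to $cAR$, for each period $t$, its segment $l$, and each $i\in\mathcal I_l$:
$$z_t^l=\sum_b\zeta_t^b,\qquad z_t^{l,i}=\sum_b\zeta_t^{b,i},\qquad\zeta_t^{b,i},\ \zeta_t^b-\zeta_t^{b,i}\in\mathcal K_{l,b},\qquad\zeta_{j,t}^{b,i}=\zeta_{j,t}^b\quad(j\in\mathcal J_i\cap\mathcal C_l).$$
Its size is polynomial in the input size and $1/\varepsilon$.

For the matching lower bound we use the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [18], through the following result of Manurangsi [14, Lemma 9]. Assume SSEH, fix a small $\eta>0$, and consider bipartite graphs with sides $X,Y$ of size $n$. It is NP-hard to distinguish graphs that have a biclique with $(1/2-\eta)n$ vertices on each side from graphs that have no biclique with $\eta n$ vertices on each side.

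**Proposition 5.** *Consider instances as in Proposition 2 with one segment per period.*

*(a) $V^{AF}\le V^{gAR}\le\min\{V^{cAR},\ (1+(\delta_1(W)+\varepsilon)/\underline r)V^{AF}\}$.*

*(b) Assume SSEH and P ≠ NP, and allow the segment to change between periods. Then the conclusion of Proposition 1 holds for these instances with $\delta_1(W)$ in place of $\delta(W)$.*

*Proof.* (a) In part (i) of the proof of Proposition 2, split each expectation according to an index $b$ with $d_{b-1}\le1+w(S_t\cap\mathcal C_l)\le d_b$. This proves $V^{AF}\le V^{gAR}$. The inequality $V^{gAR}\le V^{cAR}$ holds by construction.

For the guarantee, fix $t$ and apply the construction of Lemma 1 to each $\zeta^b$. Fix $b$ and $i\in\mathcal I_l$, and put $h=m(\zeta^b)$, $q=m(\zeta^{b,i})$ and $y=\zeta_0^{b,i}$. Every $j\in\mathcal J_i\cap\mathcal C_l$ has $\zeta_j^b\le y$. So resource $i$ is used on a set of measure at most $\hat q=\theta(y)$, with $\theta(\cdot)$ as in Lemma 1. We have
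$$\hat q\le(1+W)y,\qquad h-\hat q\ge\zeta_0^b-y,\qquad q\ge d_{b-1}y,\qquad h-q\le d_b(\zeta_0^b-y).$$
With $\Lambda=(1+W)(1+\varepsilon)$, these give $\hat q(h-q)\le\Lambda q(h-\hat q)$. For $x=\hat q-q$ it follows that
$$hx=\hat q(h-q)-q(h-\hat q)\le(\Lambda-1)q(h-\hat q)\le(\Lambda-1)(h-x)^2/4.$$
Equivalently, $(h+x)^2\le\Lambda(h-x)^2$. Hence
$$x\le h\,\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}=h\tanh\big(\tfrac14\ln\Lambda\big)\le h\,(\delta_1(W)+\varepsilon).$$
The masses $h$ sum to one over $b$. Concatenation therefore gives a random offer set with mean vector $z_t^l$ that uses each resource $i$ with probability at most $q_{i,t}+\delta_1(W)+\varepsilon$. Averaging (3) and using (11) finishes the proof as in Proposition 2.

(b) By the argument for Proposition 1, it suffices to prove the gap of Lemma 3 with $\delta_1$ for one-segment markets. Let $\Phi(\xi)=\phi(W\xi)/\phi(W)$, which is increasing and $(1+W)$-Lipschitz on $[0,1]$. At $\xi^*=1/(1+\sqrt{1+W})$ we have $\Phi(\xi^*)-\xi^*=\delta_1(W)$.

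Given a small $\alpha>0$, choose integers $k,c$ such that $\mathbb P(\mathrm{Bin}(k,1/2)\ge c)$ is within $\alpha$ of $\xi^*$. Put $\eta=\alpha/k$.

From a bipartite graph, form a market with resources $Y^k$ and uniform $\mu$. Its single segment arrives with probability one and considers the products $X^k$, each of weight $W/n^k$ and price $1/\phi(W)$. Product $x$ uses resource $y$ if $x_ay_a$ is a non-edge for every $a$. All products also use one extra resource with $\mu$-value zero, which we may always include in $T$. Then $g(T)=\Phi(\xi)$, where $\xi$ is the fraction of products whose resources lie in $T$.

Suppose $(A,B)$ is a large biclique. Let $T$ consist of the resources with at least $c$ coordinates outside $B$. Every product with at least $c$ coordinates in $A$ uses only resources in $T$. So $\mu(T)\le\xi^*+2\alpha$ and $\xi\ge\xi^*-2\alpha$, which gives $\sigma\ge\delta_1(W)-2(2+W)\alpha$.

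Suppose instead that there is no biclique with $\eta n$ vertices on each side. We claim that any subsets of $X^k$ and $Y^k$, both of density at least $k\eta$, contain a pair that is nonadjacent in every coordinate. For $k=1$ this is the assumption. For larger $k$, in each subset at least a fraction $\eta$ of the first coordinates have fibers of density at least $(k-1)\eta$. Choose a nonadjacent pair of such first coordinates and apply induction to their fibers.

Thus every $T$ has $\xi<\alpha$ or $\mu(T)>1-\alpha$, and so $\sigma\le(1+W)\alpha$. Taking $\alpha$ small gives the required gap. □

## 8 Extension to stationary arrivals

Our approximation guarantees apply to stationary arrivals as they stand, but Proposition 1 uses arrival rates that vary over time. Hardness of the same order persists without this variation.

**Proposition 6.** *Assume (UG) and P ≠ NP. Fix a rational $W>0$ and an integer $r\ge1$. On stationary instances with segment weights at most $W$ and all capacities equal to $r$, no polynomial-time algorithm always computes $\hat V$ with*
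$$V^{AF}\le\hat V\le\Big(1+\frac{\delta(W)}{11r}\Big)V^{AF}.$$

*Proof.* Take a market from Lemma 3 and a small rational constant $\alpha\in(0,1/2]$. For each resource $i$, add a segment with one product of weight $W$ and price $\mu_i$ that uses only $i$. It arrives in every period with probability $\alpha/|\mathcal I|$, so the product sells with probability $\pi=\alpha\phi(W)/|\mathcal I|$ when offered.

Let $N$ be the least integer with $(1-\pi)^N\le1/2$. Put $M=\lceil(r-1)/\pi\rceil$ and $\tau=M+N$, and define $c>0$ by
$$(\pi+c)\big(1-(1-\pi)^N\big)=\pi.$$
The market's segments also arrive in every period, with their probabilities multiplied by $\alpha/\tau$ and their prices multiplied by $c\tau/\alpha$. With resources $T$ they yield $c\,g(T)$ per period. The instance is stationary and has polynomial size.

(i) *Upper bound.* Let $\gamma_t=0$ for $t\le M$ and $\gamma_t=(\pi+c)(1-\pi)^{\tau-t}$ for $t>M$. These numbers sum to one. Put $\gamma_{i,t}=\mu_i\gamma_t$ and $b_t=\sum_{k>t}\gamma_k$. The right side of (3) is at most
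$$[\pi(1-b_t)+c]\,\mu(\mathcal I_S)+c\sigma.$$
The bracket equals $c$ for $t\le M$ and $\gamma_t$ for $t>M$. So $\beta_t=c\sigma+c\,\mathbb 1_{[t\le M]}$ is feasible, and
$$V^{AF}\le r+cM+c\tau\sigma.$$

(ii) *Lower bound.* In each of the first $M$ periods, offer the best market set, and offer the added products with probability $(r-1)/(\pi M)$.

For $0\le k<N$ let $q_k=(1-\pi)^k>1/2$, and let $T^*$ attain $\sigma$. In period $M+1+k$, let $T$ be $T^*$, $\mathcal I\setminus T^*$ or $\mathcal I$, with probabilities $1-q_k$, $1-q_k$ and $2q_k-1$. Offer the added products of the resources in $T$, together with the best market set for $T$. Each resource lies in $T$ with probability $q_k$. Since $g\ge\mu$, we have $\mathbb Eg(T)\ge q_k+(1-q_k)\sigma$.

These offers satisfy (4) if we ignore the market's consumption, which totals at most $\alpha$ per resource. Replacing each offer by $\emptyset$ with probability $\alpha/(1+\alpha)$ restores feasibility. Since $(\pi+c)\sum_kq_k=1$,
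$$(1+\alpha)V^{AF}\ge r+cM+c\sigma\sum_{k<N}(1-q_k).$$

(iii) *The gap.* As $\alpha\to0$, uniformly in the market,
$$c/\pi\to1,\qquad cM\to r-1,\qquad cN\to\ln2,\qquad c\sum_{k<N}(1-q_k)\to\ln2-\tfrac12.$$
Choose $\alpha$ and the accuracy in Lemma 3 small enough. The two cases of that lemma are then separated by a ratio arbitrarily close to
$$1+\frac{(\ln2-1/2)\,\delta}{2r-1}>1+\frac{\delta}{11r}.\qquad\square$$

## 9 Contribution

For MNL segments with disjoint consideration sets, the centered affine relaxation is a compact LP that is at least as tight as both weak affine relaxations and lies within a factor $1+\delta(W)/\underline r$ of the affine bound. The same inequalities approximate the piecewise-linear bound within a factor $1+\delta(W)$. For time-varying arrivals, given (UG) and P ≠ NP, no polynomial-time method has a smaller worst-case constant.

These are comparisons between upper bounds. We have not analyzed the policies they induce or tested the formulations numerically. The hard instances behind Proposition 1 have products that use many resources, so better constants may be possible for short itineraries. The exact constant for stationary arrivals remains open, as does the case of overlapping consideration sets.
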